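# Complete Gray codes as stable limit cycles of continuous-time recurrent neural networks with an even number of neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A synchronous discrete-time network of $n$ threshold neurons can cycle through all $2^n$ bipolar vectors. This paper asks whether a continuous-time recurrent neural network (RNN) can do the same, changing one output at a time, with no clock, external inputs or hidden neurons. We consider the piecewise-linear saturating activation function and allow arbitrary weights, including self-couplings. For every even $n\ge4$, we construct an RNN of $n$ neurons with an exponentially stable limit cycle that outputs each of the $2^n$ bipolar vectors exactly once per period. For every odd $n\ge5$, the construction yields all but two of them. The cycle persists under small changes of the parameters. Within the invariant box of the network, it is generated from all but an arbitrarily small fraction of the states that output its first vector. The design uses saturated neurons as timers and lets them race against each other. Its weights are very large, and we do not optimize them.

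**Keywords:** Recurrent neural network; Piecewise-linear activation function; Bipolar vector; Gray code; Limit cycle

## 1. Introduction

Recurrent neural networks (RNNs) can store single patterns as equilibrium points (Chua & Yang, 1988; Hopfield, 1984) and sequences of patterns as periodic orbits (Amari, 1972). A basic measure of the second ability is the number of different patterns that $n$ neurons can output in one period. For bipolar patterns this number is at most $2^n$.

In discrete time the bound is attained. Synchronous threshold networks with a cycle of length $2^n$ go back to Arimoto (1963), and Muscinelli et al. (2017) constructed such cycles in asymmetric Hopfield networks of every size. Zapata-Cortés and Aracena (2025) studied maximal cycles in Boolean networks. Kumar et al. (2026) obtained many shorter cycles that tolerate noise. These network constructions rely on a clock that updates all neurons together.

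Less is known in continuous time. Šíma and Orponen (2001, 2003) obtained exponentially long transients and simulated convergent computations of $n$ discrete neurons with $18n+7$ continuous ones. Ashwin and Postlethwaite (2020) realized transition graphs with one neuron per vertex. Such constructions use a vanishing fraction of the available patterns. Takahashi et al. (2023) asked which sequences a continuous-time RNN can generate without inputs or hidden neurons. They gave a sufficient condition in the form of linear inequalities and found two families of realizable cycles, both of length $2n$.

The obstacle to reaching $2^n$ is that nothing is left over for control. A counter normally needs a clock, a parity bit or a handshake signal, and restricts the states that these auxiliary units may take. In a cycle of length $2^n$, every combination of outputs must occur exactly once, while the input of each neuron is only an affine function of the outputs.

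In this paper, we show that the bound is nevertheless attained for every even $n$. The contributions are as follows. First, we observe that the return map along any cycle of single changes is linear fractional, so that a convex trapping set suffices for stability. This also proves that the networks designed by Takahashi et al. always converge to a single limit cycle when every neuron takes part in the sequence, a question that they left open. Second, we develop a design method in which several neurons approach the end of saturation simultaneously and prescribed delays decide which one switches. The inequalities of Takahashi et al. exclude such races. Third, we construct a cycle of length $2^n$ for even $n\ge4$, and $2^n-2$ for odd $n\ge5$, to which the method applies.

Our setting differs from that of Takahashi et al. in two respects. They fix all self-couplings at 2, whereas we leave them free. They also require the sequence to be generated from every state that outputs its first vector, whereas we obtain all but an arbitrarily small fraction of such states in the invariant box.

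Several ingredients are classical. Linear fractional return maps were combined with the Perron–Frobenius theorem by Glass and Pasternack (1978) for networks with step nonlinearities; see also Vo (2023). Boolean variables with switching delays appear in the work of Thomas (1973). Joining short cycles into a long one is a standard way to build Gray codes (Mütze, 2023).

Throughout, $X\asymp Y$ means that $X/Y$ stays between two positive constants as a parameter $L$ tends to infinity. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the same limit, with $n$ fixed.

## 2. Recurrent neural network model and problem statement

We study the model

$$\dot x=-x+Wf(x)+b,\qquad f(x)_i=\tfrac12\bigl(|x_i+1|-|x_i-1|\bigr),\tag{1}$$

where $W\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are arbitrary. Let $I_{-1}=(-\infty,-1]$, $I_0=(-1,1)$ and $I_1=[1,\infty)$. For $\nu\in\{-1,0,1\}^n$, let $\mathcal R_\nu=\prod_i I_{\nu_i}$. The box

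$$\Omega=\prod_i\Bigl[\,b_i-\sum_j|w_{ij}|,\ b_i+\sum_j|w_{ij}|\,\Bigr]$$

is positively invariant.

A *Gray cycle* of length $m\ge4$ is a sequence $S=\{\alpha^0,\dots,\alpha^m=\alpha^0\}$ in $\{-1,1\}^n$ such that $\alpha^0,\dots,\alpha^{m-1}$ are distinct and $\alpha^{l+1}$ differs from $\alpha^l$ in exactly one entry, denoted by $i_l$. Indices are read modulo $m$. A Gray cycle of length $2^n$ is a complete Gray code. A trajectory *follows* $S$ if it passes repeatedly through

$$\mathcal R_{\alpha^0},\ \mathcal R_{(\alpha^0+\alpha^1)/2},\ \mathcal R_{\alpha^1},\ \dots,\ \mathcal R_{\alpha^m}$$

in this order and visits no other region.

**Problem 1.** Given $n$, find the greatest length of a Gray cycle that is followed by a stable limit cycle of (1).

The main result solves this problem for even $n$ and determines the answer to within 2 for odd $n$. The case $n=2$ is covered by Example 1 and Proposition 4 of Takahashi et al. (2023).

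**Theorem 1.** *Let $n\ge4$. There is a Gray cycle $S_n$, of length $2^n$ if $n$ is even and $2^n-2$ if $n$ is odd, with the following property. For every $\eta\in(0,1)$, there is a nonempty open set of parameters $(W,b)$ for which:*

*(a) the RNN (1) has an exponentially orbitally stable limit cycle that follows $S_n$ and runs through it once per period;*

*(b) for all initial states in a subset of $\mathcal R_{\alpha^0}\cap\Omega$ of relative volume at least $1-\eta$, the trajectory follows $S_n$ from the start and converges to this limit cycle.*

## 3. Analysis

### 3.1. Transition maps

Fix a Gray cycle $S$ and a scale $\Lambda>0$. In $\mathcal R_{\alpha^l}$ we use the coordinates $u_j=(\alpha^l_jx_j-1)/\Lambda\ge0$, which measure the depth of saturation. There,

$$\dot u_j=-u_j+c^l_j,\qquad c^l_j=\frac{\alpha^l_j(W\alpha^l+b)_j-1}{\Lambda}.\tag{2}$$

Write $i=i_l$, and assume throughout this section that $c_i^l<0<c_i^{l+1}$ for every $l$. The solution of (2) starting from $u$ reaches $u_i=0$ at the point

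$$\rho^l(u)_j=\frac{|c^l_i|\,u_j+c^l_j\,u_i}{|c^l_i|+u_i}.\tag{3}$$

Each coordinate is monotone in time. Hence (3) describes the RNN whenever all coordinates of $\rho^l(u)$ are nonnegative.

In the next region, neuron $i$ is unsaturated. With $\theta=(1-\alpha_i^lx_i)/2$, the equations become

$$\dot\theta=\frac\Lambda2\bigl[(1-\theta)|c^l_i|+\theta c^{l+1}_i\bigr],\qquad 
\dot u_j=-u_j+(1-\theta)c^l_j+\theta c^{l+1}_j\quad(j\ne i).\tag{4}$$

The first equation does not involve $u$. Thus $\theta$ moves from 0 to 1 in a time

$$h_l\le \frac{2}{\Lambda\min\{|c_i^l|,c_i^{l+1}\}}\tag{5}$$

that is independent of the entry point. Provided that the other $u_j$ stay nonnegative, the crossing is given by

$$\sigma^l(u)_j=e^{-h_l}(u_j+\beta^l_j),\qquad 
\beta^l_j=\int_0^{h_l}e^t\bigl[(1-\theta)c^l_j+\theta c^{l+1}_j\bigr]dt\quad(j\ne i),\tag{6}$$

and $\sigma^l(u)_i=0$.

The return map of the face $\{u_{i_0}=0\}$ of $\mathcal R_{\alpha^0}$ is

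$$\pi=\rho^m\circ\sigma^{m-1}\circ\dots\circ\rho^1\circ\sigma^0 .$$

In homogeneous coordinates $u=\xi/\lambda$, the maps $\rho^l$ and $\sigma^l$ are linear:

$$\begin{aligned}\rho^l&:\ \xi_j\mapsto\xi_j+c_j^l\xi_i/|c_i^l|,&\lambda&\mapsto\lambda+\xi_i/|c_i^l|,\\
\sigma^l&:\ \xi_j\mapsto\xi_j+\beta_j^l\lambda\quad(j\neq i),&\lambda&\mapsto e^{h_l}\lambda.\end{aligned}\tag{7}$$

So $\pi$ is represented by an $n\times n$ matrix $M$, acting on $\lambda$ and the $\xi_j$ with $j\ne i_0$.

### 3.2. Convergence of state trajectories

We use the following theorem of Birkhoff (1957). Let $C\subset\mathbb R^n$ be a closed convex cone that has nonempty interior and contains no line. A linear map that sends $C\setminus\{0\}$ into the interior of $C$ is a strict contraction in Hilbert's projective metric. In particular, it fixes a unique ray of $C$, and all rays of $C$ converge to that ray geometrically.

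Interiors of subsets of the face $\{u_{i_0}=0\}$ are taken relative to this hyperplane.

**Lemma 1.** *Let $K$ be a compact convex subset of the face $\{u_{i_0}=0\}$ with nonempty interior. Suppose that every trajectory starting in $K$ goes once around $S$ and returns to the interior of $K$. Then all these trajectories follow $S$ and converge to one exponentially orbitally stable limit cycle, which runs through $S$ once per period.*

**Proof.** Let $C=\{\lambda(u,1):u\in K,\ \lambda\ge0\}$. By (7), $\lambda$ stays positive along the cycle. The hypothesis therefore says that $M$ sends $C\setminus\{0\}$ into the interior of $C$. By Birkhoff's theorem, $\pi$ has a unique fixed point in $K$, which is exponentially stable and attracts all of $K$. The flow is transversal to the face because $c^0_{i_0}<0$, and the assertion follows. □

The same representation settles the convergence question of Takahashi et al. (2023, Section 6). In our notation, their design conditions are $w_{jj}=2$ for all $j$ together with

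$$c^l_{i_l}<0,\qquad c^l_j>0,\qquad c^l_j+c^{l+1}_j\ge0\qquad(j\ne i_l,\ 0\le l<m).\tag{8}$$

Their Lemma 5 states that, under these conditions, every trajectory starting in $\mathcal R_{\alpha^l}$ passes through $\mathcal R_{(\alpha^l+\alpha^{l+1})/2}$ into $\mathcal R_{\alpha^{l+1}}$. They proved the following statement for $n=2$ and gave a numerical test for larger $n$.

**Proposition 1.** *Let $n\ge3$, and suppose that every entry changes at least once along $S$. If all $w_{jj}=2$ and (8) holds, then all trajectories starting in $\mathcal R_{\alpha^0}$ converge to the same limit cycle.*

**Proof.** The cited lemma, applied at $u=0$, gives $\beta_j^l\ge0$. Moreover $\beta_j^l>0$ for $j\notin\{i_l,i_{l+1}\}$, by (6) and (8). After the vanishing coordinate of each face is omitted, all coefficients in (7) are therefore nonnegative.

A positive $\lambda$ makes some $\xi_j$ positive. A positive $\xi_j$ stays positive until neuron $j$ leaves saturation. That step makes all $n$ coordinates positive, and they are positive on every later exit face. Hence some power of $M$ is a positive matrix. By the Perron–Frobenius theorem, all nonnegative rays converge to one positive ray. □

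Proposition 1 is not needed below. The networks that we construct have several negative $c_j^l$ for the same $l$, so they violate (8).

## 4. Design

By (2), a neuron with $u_j\asymp1$ and $-c_j\asymp e^{-LD}$ leaves saturation after time $LD+O(1)$. It therefore acts as a timer with delay $D$. We first describe networks of ideal timers and then convert them into RNNs. From now on, a bipolar vector $\alpha$ is identified with $v\in\{0,1\}^n$, where $v_i=(\alpha_i+1)/2$.

### 4.1. Timed networks

In a *timed network*, each neuron $i$ has the following data:

- a *target* $\tau_i(v)$, equal to $v_j$ or $1-v_j$ for some $j\ne i$;
- a *falling delay* $d_i>0$ and a *default delay* $\bar D_i\ge d_i$;
- a possibly empty *list* $(J_{i1},D_{i1}),(J_{i2},D_{i2}),\dots$ of sets of neurons and delays, with $d_i\le D_{i1}<D_{i2}<\dots<\bar D_i$;
- a *gate*, which is a condition $\gamma_i(v)>0$, where $\gamma_i$ is affine and has no zero on $\{0,1\}^n$.

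Neuron $i$ is *armed* at $v$ if $v_i\ne\tau_i(v)$. An armed neuron has a delay $D_i(v)$, defined as follows. If $v_i=1$, then $D_i(v)=d_i$. If $v_i=0$, then $D_i(v)=D_{ir}$ for the first $r$ such that $J_{ir}$ contains a neuron of value 1. If there is no such $r$, then $D_i(v)=\bar D_i$ when the gate holds, and $D_i(v)=\infty$ otherwise. In the last case the neuron is *blocked*.

Let $v^0,\dots,v^m=v^0$ be a Gray cycle. A *schedule* is a sequence $0=t_0\le t_1\le\dots\le t_m$, where $t_l$ is the time at which neuron $i_l$ flips and $v^l$ is left. The *deadline* of a neuron $i$ that is armed at $v^l$ is

$$\Delta_i^l=a+D_i(v^l),$$

where $a$ is the time at which it last became armed. A neuron that has been armed ever since $v^0$ is given $a=-\bar D_i$.

The timed network *generates* the cycle if some schedule satisfies three conditions.

- **(T1)** For $1\le l\le m$, neuron $i_l$ is armed at $v^l$ and $t_l=\max\{t_{l-1},\Delta^l_{i_l}\}$. Every other neuron armed at $v^l$ has $\Delta_i^l>t_l$.
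- **(T2)** A neuron that becomes unarmed does not become armed again until a positive time has passed.
- **(T3)** At $v^0$, neuron $i_0$ is the only one that is armed and not blocked. Moreover, $t_m-t_{m-1}>\bar D_i$ for all $i\ne i_0$.

Condition (T1) says that an armed neuron flips as soon as its deadline has been reached, and that no race is tied. Condition (T2) allows the timers to recharge. Condition (T3) provides one long rest in each period.

### 4.2. Choice of parameters

For $L>0$, define the affine functions

$$r_i(v)=\sum_r e^{-LD_{ir}}\sum_{j\in J_{ir}}v_j+e^{-L\bar D_i}\gamma_i(v),$$

$$g_i(v)=\tau_i(v)+v_i-1+r_i(v)-\kappa e^{-Ld_i}v_i .$$

Here $\kappa$ is a constant, independent of $L$, such that $|r_i|\le(\kappa-1)e^{-Ld_i}$ on $\{0,1\}^n$. Consider the RNN

$$\dot x=-x+f(x)+\Lambda\, g\Bigl(\frac{f(x)+\mathbf 1}{2}\Bigr),\tag{9}$$

which has the form (1). Its constants in (2) are $c_i^l=c_i(v^l)$, where $c_i(v)=(2v_i-1)g_i(v)$. They do not depend on $\Lambda$.

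The term $\tau_i+v_i-1$ equals $2v_i-1$ for an unarmed neuron and vanishes for an armed one. Consequently, as $L\to\infty$,

$$\begin{aligned}
c_i(v)&=1+o(1)&&\text{if $i$ is unarmed},\\
-c_i(v)&\asymp e^{-LD_i(v)}&&\text{if $i$ is armed and not blocked},\\
c_i(v)&\asymp e^{-L\bar D_i}&&\text{if $i$ is blocked}.
\end{aligned}\tag{10}$$

Suppose that the timed network generates $S$, and fix $\eta\in(0,1)$. By (T3) and (10), $c_i^0>0$ for $i\ne i_0$ when $L$ is large. Put

$$K=\{u:\ u_{i_0}=0,\ \ c^0_i/2\le u_i\le2c^0_i\ \ (i\ne i_0)\},\qquad K_0=\{u\in[0,2]^n:\ u_{i_0}\ge\eta/2\}.$$

The next lemma describes the dynamics when the crossings $\sigma^l$ are omitted.

**Lemma 2.** *For all sufficiently large $L$, the following holds. For every $u\in K$ and $1\le l\le m$, all coordinates of $\rho^l\circ\dots\circ\rho^1(u)$ except the $i_l$-th are positive. Both $\rho^m\circ\dots\circ\rho^1(K)$ and $\rho^0(K_0)$ lie in the interior of $K$.*

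**Proof.** See Appendix A.1.

**Theorem 2.** *If a timed network generates a Gray cycle $S$, then for every $\eta\in(0,1)$ the conclusions (a) and (b) of Theorem 1 hold for $S$ on a nonempty open set of parameters.*

**Proof.** Fix a large $L$ as in Lemma 2, and let $\Lambda\to\infty$ in (9). The maps $\rho^l$ do not change. By (4) and (5), the variation of $u$ during a crossing tends to zero, uniformly on bounded sets.

Lemma 2 asserts finitely many strict inequalities on compact sets. By induction on $l$, they remain true for large $\Lambda$ when the maps $\sigma^l$ are inserted, and the coordinates $u_j$ with $j\ne i_l$ stay positive throughout the $l$-th crossing. Hence every trajectory from $K$ goes once around $S$ and returns to the interior of $K$. Lemma 1 gives (a), and also shows that all trajectories from $K_0$ follow $S$ and converge to the limit cycle.

The endpoints of the $i$-th side of $\Omega$ are the extreme values of $2v_i-1+\Lambda g_i(v)$ on $\{0,1\}^n$. By (10), in the coordinates $u$ we thus have $\mathcal R_{\alpha^0}\cap\Omega=\prod_i[0,\omega_i]$, with $1/2<\omega_i<2$ for large $L$. The part of this box in $K_0$ has relative volume $1-\eta/(2\omega_{i_0})>1-\eta$. This gives (b).

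Finally, keep $\Lambda$, $K$ and $K_0$ fixed. The quantities in (2)–(6) and the box $\Omega$ depend continuously on $(W,b)$. All the strict inequalities just used therefore hold in a neighborhood of the parameters of (9). □

## 5. A realizable Gray cycle

### 5.1. The sequence

Let $k=\lfloor n/2\rfloor\ge2$. We name the neurons $p_1,q_1,\dots,p_k,q_k$, with one more neuron $s$ if $n$ is odd. The same letters denote their values, and a neuron that does not exist is given the value 0. Each pair encodes a *digit* $z_j\in\mathbb Z_4$:

$$z_j=0,1,2,3\quad\text{for}\quad(p_j,q_j)=(0,0),(1,0),(1,1),(0,1).$$

*Advancing* a digit means adding 1 modulo 4, which flips one neuron. All equations between digits are read modulo 4.

The *mode* $\mu\in\{0,1\}$ is found by reading

$$q_4,\ p_3,\ q_5,\ p_4,\ \dots,\ q_{k+1},\ p_k,\ s\tag{11}$$

from left to right; for $k=2$ only $s$ is read. We set $\mu=1$ if the first neuron of value 1 is some $p_j$ or $s$. If it is some $q_j$, or if there is none, we set $\mu=0$. Let $\mu_1$ be the value of $\mu$ after $z_3$ is replaced by 1, and put

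$$\psi=\begin{cases}1+\mu,&z_3\in\{0,1\},\\ 2-z_3+\mu_1,&z_3\in\{2,3\}.\end{cases}$$

Neither $\mu$ nor $\psi$ depends on $z_1$ or $z_2$.

Let $P_3=(0)$. For $j\ge4$, let $P_j=(1,0,\dots,0,1)$, with $j-4$ zeros. For $3\le j\le k$, consider the condition

$$(C_j):\qquad (z_2,\dots,z_{j-1})=P_j\quad\text{and}\quad z_1+z_j=0,$$

and let $(C_2)$ be the condition $z_1+z_2=\psi$. The order in (11) is chosen so that

$$q_3=0\ \text{ and }\ \mu=1-q_j\qquad\text{whenever } j\ge4\text{ and }(z_2,\dots,z_{j-1})=P_j .\tag{12}$$

Indeed, all neurons before $q_j$ in (11) then vanish, and the one after it is $p_{j-1}=1$.

At most one of $(C_2),\dots,(C_k)$ holds at any vector, for the following reasons.

- No $P_j$ is an initial segment of another, so the conditions with $j\ge3$ exclude each other.
- Under $(C_3)$, for $z_3=0,1,2,3$ we have $z_1+z_2=0,3,2,1$. The value of $\psi$ lies in $\{1,2\},\{1,2\},\{0,1\},\{3,0\}$, respectively, so $(C_2)$ fails.
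- Under $(C_j)$ with $j\ge4$, condition $(C_2)$ would mean $z_1=\mu$. For $z_j=0,1,2,3$, however, we have $z_1=0,3,2,1$ and $\mu=1,1,0,0$ by (12).

We call the set of vectors with $z_2=1$ and $z_3=\dots=z_k=0$ the *center*. There $\mu=s$, and no $(C_j)$ with $j\ge3$ holds.

**Successor rule.** If $(C_j)$ holds, advance $z_j$. If none of these conditions holds, advance $z_1$. For odd $n$ there are two exceptions: at the vectors of the center with $(z_1,s)=(1,0)$ and $(z_1,s)=(0,1)$, flip $s$ instead.

Let $v^0$ be the vector of the center with $z_1=s=0$, and let $S_n$ be its orbit under this rule.

**Lemma 3.** *$S_n$ is a Gray cycle of length $2^n$ for even $n$, and of length $2^n-2$ for odd $n$.*

**Proof.** For $2\le j\le k$, let $F_j$ be the rule that uses only $(C_2),\dots,(C_j)$ and has no exceptions. We show that $F_j$ acts as a single cycle on each set obtained by fixing $z_{j+1},\dots,z_k,s$.

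For $j=2$, the value $\psi$ is constant on such a set. Each step increases $z_1+z_2$ by one, so four steps add $(3,1)$ to $(z_1,z_2)$. Every orbit therefore has length 16.

For $j\ge3$, the set consists by induction of four cycles of $F_{j-1}$, one for each value $r$ of $z_j$. The $r$-th cycle contains exactly one vector $w_r$ satisfying $(C_j)$, namely $(z_1,\dots,z_j)=(-r,P_j,r)$. At this vector $F_{j-1}$ advances $z_1$. Hence

$$F_j(w_r)=(-r,P_j,r+1)=F_{j-1}(w_{r+1}),$$

and $F_j=F_{j-1}$ elsewhere. After leaving $w_r$, the orbit runs through the whole of the next cycle and ends at $w_{r+1}$. The four cycles are thus joined into one. This proves the lemma for even $n$.

For odd $n$, the rule $F_k$ has two cycles. The cycle with $s=0$ crosses the center in the order $z_1=1,2,3,0$, and the cycle with $s=1$ in the order $z_1=2,3,0,1$. With the exceptions, the orbit enters the second cycle at $z_1=1$, runs through all of it, and returns to the first cycle at $z_1=0$. It omits only the two vectors of the center with $s=0$ and $z_1\in\{2,3\}$. □

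**Example 1.** Let $n=6$ and $w=2\,111\,2\,111\,2\,111\,2$. Starting from $(z_1,z_2,z_3)=(1,0,0)$, the indices of the 64 advancing digits are

$$w\ 11311\ w\ 311\ w\ 311\ w\ 3 .$$

### 5.2. The timed network

The target of $p_j$ is $1-q_j$, the target of $q_j$ is $p_j$, and the target of $s$ is $p_1$. Exactly one neuron of each pair is then armed, and its flip advances the digit. The flip is rising if $z_j\in\{0,1\}$ and falling if $z_j\in\{2,3\}$.

For odd $n$, let $\mu^-$ and $\mu^+$ be the values of $\mu$ with $s$ replaced by 0 and 1, respectively. For even $n$, let $\mu^-=\mu^+=\mu$. Set

$$A_3=B_3=111,\quad T_3=30,\quad T_{j+1}=T_j+A_j+B_j\ \ (3\le j\le k),\quad H=T_{k+1}+100,\tag{13}$$

where the positive numbers $A_j,B_j$ for $j\ge4$ remain to be chosen. The other data are given in Table 1.

**Table 1.** The timed network. For $k=2$, neurons that do not exist are omitted, and the list of $q_2$ is empty.

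| Neuron | Falling delay | List | Default delay | Gate |
|---|---|---|---|---|
| $p_1$ | 10 | $(\{q_2,q_3\},10)$ | 30 | $p_2=0$ or $\mu^-=1$ |
| $q_1$ | 10 | $(\{q_2,q_3\},10)$ | 30 | $p_2=0$ or $\mu^+=0$ |
| $p_2$ | 25 | empty | 25 | $q_3=1$, or $z_1=2$, or ($z_1=1$ and $\mu=0$) |
| $q_2$ | 29 | $(\{q_3\},T_3),\dots,(\{q_k\},T_k),$ $(\{p_3,\dots,p_k\},T_{k+1})$ | $3H$ | always |
| $p_j$, $j\ge3$ | $A_j$ | empty | $A_j$ | $z_1=0$ and $(z_2,\dots,z_{j-1})=P_j$ |
| $q_j$, $j\ge3$ | $B_j$ | empty | $B_j$ | $z_1=3$ and $(z_2,\dots,z_{j-1})=P_j$ |
| $s$ | $H$ | empty | $H$ | always |

Each gate is a decision list. That is, one reads functions $\ell_1,\ell_2,\dots$ of the form $v_i$ or $1-v_i$, ending with the constant 1, and the first function that equals 1 decides the outcome. For example, the gate of $p_2$ accepts if $q_3=1$, otherwise rejects if $p_1=0$, otherwise accepts if $q_1=1$, and otherwise continues along (11). A decision list has the required form with $\gamma=\sum_r\pm2^{-r}\ell_r$, where the sign is $+$ for acceptance and $-$ for rejection.

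**Proposition 2.** *The numbers $A_j,B_j$ $(4\le j\le k)$ can be chosen so that the timed network of Table 1 generates $S_n$.*

**Proof.** See Appendix A.2.

**Proof of Theorem 1.** Combine Lemma 3, Proposition 2 and Theorem 2. □

## 6. Conclusions

We have shown that, for even $n$, a continuous-time RNN of $n$ neurons can output all $2^n$ bipolar vectors along a stable limit cycle. The loss of the clock and the restriction to one change at a time therefore cost nothing in length. The control information that a digital counter keeps in additional units is held in the depths of saturation of the neurons themselves.

Several questions remain open. For odd $n\ge5$, we do not know whether the last two vectors can be included. We have not shown that a complete Gray code can be generated from every state of $\mathcal R_{\alpha^0}$, or with all self-couplings equal to 2. Finally, (9) involves scales as far apart as $1$ and $e^{-3LH}$, and we have no useful lower bound on the size of the admissible parameter set. It would be worthwhile to determine how much precision a cycle of maximal length requires.

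## Appendix. Proofs

### A.1. Proof of Lemma 2

Start from $u\in K$ at time $\hat t_0=0$. For $l=1,\dots,m$, solve (2) with the constants $c^l$ until the time $\hat t_l$ at which $u_{i_l}=0$. Then $u(\hat t_l)=\rho^l\circ\dots\circ\rho^1(u)$. We prove by induction on $l$, uniformly on $K$, that

$$\hat t_l=Lt_l+O(1),\qquad u_i(\hat t_l)>0\quad(i\ne i_l).\tag{A.1}$$

By (10), all $u_i$ stay below 3 for large $L$. Put $U_i(t)=e^tu_i(t)$, so that $\dot U_i=c_i^le^t$ during step $l$.

Assume (A.1) for the steps before $l$. Let $i$ be armed at $v^l$, and let $a$ be the time in the schedule at which it became armed. At the corresponding moment of the solution we have

$$U_i\asymp e^{La}.\tag{A.2}$$

Indeed, $u_i\asymp1$ at that moment. Either the neuron had been unarmed from the start, with $u_i(0)\asymp1$, or by (T2) it had been relaxing toward $1+o(1)$ for a time of order $L$. For a neuron that has been armed since $v^0$, relation (A.2) holds at time 0, by (10) and the convention $a=-\bar D_i$.

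Consider a step $h<l$ after that moment. If $i$ is not blocked at $v^h$, then $U_i$ decreases during this step by at most

$$|c_i^h|e^{\hat t_h}=O\bigl(e^{L(t_h-D_i(v^h))}\bigr)=o(e^{La}),$$

because $a+D_i(v^h)>t_h$ by (T1). If $i$ is blocked, then $U_i$ increases by $O(e^{L(t_h-\bar D_i)})$. There are at most $m$ steps, so for some constant $C$,

$$C^{-1}e^{La}\le U_i(\hat t_{l-1})\le C\bigl(e^{La}+e^{L(t_{l-1}-\bar D_i)}\bigr).\tag{A.3}$$

Now suppose that $i$ is not blocked at $v^l$. Under the equations of step $l$, the coordinate $u_i$ would vanish at the time $t>\hat t_{l-1}$ given by

$$e^t=e^{\hat t_{l-1}}+U_i(\hat t_{l-1})/|c_i^l|.$$

By (10), (A.3) and $D_i(v^l)\le\bar D_i$, this time is

$$t=L\max\{t_{l-1},\Delta_i^l\}+O(1).$$

By (T1), the maximum equals $t_l$ for $i=i_l$ and is strictly larger for every other such neuron. Hence $u_{i_l}$ vanishes first when $L$ is large. Unarmed and blocked neurons have $c_i^l>0$, so their coordinates are positive after $\hat t_{l-1}$. This proves (A.1).

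In the last step, for $i\ne i_0$,

$$u_i(\hat t_m)=c_i^0+O\bigl(e^{-L(t_m-t_{m-1})}\bigr)=c_i^0\,(1+o(1))\tag{A.4}$$

by (T3) and (10). Thus $u(\hat t_m)$ lies in the interior of $K$.

Finally, a solution starting in $K_0$ reaches $u_{i_0}=0$ after the time

$$\ln\bigl(1+u_{i_0}/|c^0_{i_0}|\bigr)=LD_{i_0}(v^0)+O(1).$$

By (T1), $D_{i_0}(v^0)\ge t_m-t_{m-1}$. So (A.4) applies to this solution as well. □

### A.2. Proof of Proposition 2

We first construct a provisional schedule, in which $T_4=252<T_5<\dots<T_{k+1}$ are arbitrary and $H=T_{k+1}+100$. It uses the deadlines of Table 1, with three modifications:

1. For $j\ge3$, a rising flip of $z_j$ occurs as soon as $(C_j)$ holds.
2. For $j\ge4$, a falling flip of $z_j$ occurs one time unit after $(C_j)$ begins to hold.
3. The deadline of $s$ is ignored outside the center.

Steps 1 and 2 show that this schedule follows the successor rule without ties. Step 3 removes the modifications, and Step 4 checks (T2) and (T3).

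A *long visit* is a maximal stretch with $z_2=1$ and $q_3=0$. It *starts properly* if one of the following holds at its beginning:

- $\mu=1$, and $z_1$ has just become 2;
- $\mu=0$, and $z_1$ has been equal to 1 for at most 27 time units.

**Step 1: a long visit that starts properly.** Measure time from the beginning of the visit. Throughout the visit, the delay of $q_2$ is at least 252. The rising flips of $z_1$ have delay 30 unless blocked, and its falling flips have delay 10.

Suppose first that $n$ is even or that the visit is outside the center. Then $\mu^-=\mu^+=\mu$, and $z_1$ is blocked exactly when $z_1=\mu$. If the mode remains 1, then $z_1$ becomes $3,0,1$ at the times $10,20,50$ and stops. If the mode remains 0, then $z_1$ becomes 2 at a time in $[3,30]$, becomes 3 and 0 at intervals of 10, and stops.

If $(z_2,\dots,z_{j-1})=P_j$ for some $j\ge4$, then $z_j$ advances once on the way. By (12), there are four cases.

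| Step of $z_j$ | Occurs at | Mode before, after | Effect on $z_1$ |
|---|---|---|---|
| $0\to1$ | $z_1=0$, time 20 | 1, 1 | none |
| $1\to2$ | $z_1=3$, time 10 | 1, 0 | stops at 0 at time 20 |
| $2\to3$ | $z_1=2$, one unit after arrival | 0, 0 | none |
| $3\to0$ | $z_1=1$, time 1 | 0, 1 | stays at 1 |

In every case, these flips are over by time 50, and $z_1$ is then blocked at the current value of $\mu$.

Suppose next that $n$ is odd and the visit is in the center. Then $\mu^-=0$ and $\mu^+=1$, so $z_1$ is blocked at both 0 and 1. If $s=0$, it stays at 1. If $s=1$, it runs through $2,3,0$ and stays at 0. In both cases $s$ is armed from a time in $[-27,10]$ and flips $H$ units later. This is after $z_1$ has stopped and before the deadline $3H$ of $q_2$. These flips are the two exceptions in the successor rule, and afterwards again $z_1=\mu$.

The visit therefore ends with the rise of $q_2$ at $z_1=\mu$, which is condition $(C_2)$. By then, the armed neuron of $z_1$ has been waiting for more than 10 units.

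**Step 2: from one long visit to the next.** Now measure time from the end of a long visit, and let $\mu$ denote the mode at that moment. This also covers the start of the schedule at $v^0$, where $p_1$ counts as armed since time $-30$.

Since $q_2=1$, the digit $z_1$ is released with delay 10 and advances at once. As long as its delays remain 10,

$$z_1=\mu+1+\lfloor t/10\rfloor.\tag{A.5}$$

The digit $z_2$ becomes 3 at time 25 and 0 at time 54. Each of these flips follows exactly three steps of $z_1$ and occurs at $z_1+z_2=1+\mu=\psi$. From time 54, the deadline of $p_2$ is 79 whenever it is not blocked. There are two cases.

*Case $z_3=0$, which includes $k=2$.* The digit $z_1$ becomes 0 at time $70-10\mu$. If $k\ge3$, then $(C_3)$ holds and $z_3$ becomes 1 at once. Let $\mu'$ be the resulting mode.

The rising delays of $z_1$ are now 30, so $z_1$ becomes 1 at time $100-10\mu>79$. Neuron $p_2$ has been blocked while $z_1\in\{3,0\}$. If $\mu'=0$, it rises immediately. If $\mu'=1$, it stays blocked until $z_1$ becomes 2, thirty units later, and rises then. In both cases it rises at $z_1=1+\mu'=\psi$, and the next long visit starts properly.

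*Case $z_3=1$.* Condition $(C_3)$ first holds at time $60-6\mu$, when $z_3$ becomes 2. While $q_3=1$, all delays of $z_1$ are 10, so (A.5) continues to hold. The delays of $z_2$ at its values $0,1,2,3$ are $25,30,25,29$, and both falling delays of $z_3$ are 111. This gives the following flips.

| Time | Flip | $z_1$ | Condition met |
|---|---|---|---|
| 79 | $z_2:0\to1$ | $\mu$ | $(C_2)$, $\psi=\mu$ |
| 109 | $z_2:1\to2$ | $\mu+3$ | $(C_2)$, $\psi=\mu$ |
| 134 | $z_2:2\to3$ | $\mu+2$ | $(C_2)$, $\psi=\mu$ |
| 163 | $z_2:3\to0$ | $\mu+1$ | $(C_2)$, $\psi=\mu$ |
| $171-6\mu$ | $z_3:2\to3$ | 2 | $(C_3)$ |
| 188 | $z_2:0\to1$ | $\mu+3$ | $(C_2)$, $\psi=\mu-1$ |
| 218 | $z_2:1\to2$ | $\mu+2$ | $(C_2)$, $\psi=\mu-1$ |
| 243 | $z_2:2\to3$ | $\mu+1$ | $(C_2)$, $\psi=\mu-1$ |
| 272 | $z_2:3\to0$ | $\mu$ | $(C_2)$, $\psi=\mu-1$ |
| $282-6\mu$ | $z_3:3\to0$ | 1 | $(C_3)$ |

Let $\mu'$ be the mode after the last of these flips. The digit $z_1$ has been equal to 1 since time $280-10\mu$, and its deadline now moves to $310-10\mu\ge300$. If $\mu'=0$, then $p_2$ rises at time 297, when $z_1$ has been equal to 1 for $17+10\mu\le27$ units. If $\mu'=1$, then $p_2$ is blocked until $z_1$ becomes 2, and rises at that moment. Again it rises at $z_1=1+\mu'$, and the next long visit starts properly.

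We must also check that $z_1$ never advances when some $(C_j)$ holds. In the stretches of Step 2 with $z_2\ne0$, only $(C_2)$ can hold, and $z_1$ makes exactly three steps ending at it. In the stretches with $z_2=0$, the values of $z_1$ are as follows. The semicolon marks the flip of $z_3$, and the value in brackets occurs only if $\mu'=1$.

| Step of $z_3$ | $\mu=0$ | $\mu=1$ |
|---|---|---|
| $0\to1$ | 2, 3, 0; 0, 1, [2] | 3, 0; 0, 1, [2] |
| $1\to2$ | 2, 3; 3, 0 | 3; 3, 0, 1 |
| $2\to3$ | 1, 2; 2, 3 | 2; 2, 3, 0 |
| $3\to0$ | 0, 1; 1, [2] | 1; 1, [2] |

In each entry, $(C_3)$ holds only just before the semicolon, and $(C_2)$ holds only at the end. For $k=2$, the first row applies with the flip of $z_3$ omitted.

By induction over the long visits, the provisional schedule follows $S_n$. Whenever two flips above share a time, the second neuron is blocked until the first has flipped. Hence no race is tied.

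**Step 3: removal of the modifications.**

*Falling flips.* Let $j\ge4$. By Step 1, every time that $z_j$ becomes 2 we have $(z_1,\dots,z_{j-1})=(3,P_j)$. At that moment $z_1$ has just changed, and $z_2$ changed 10 units earlier. The digits $z_3,\dots,z_{j-1}$ lie in $\{0,1\}$, so their arming times play no role in the provisional schedule.

While $q_j=1$, the reading of (11) stops at or before $q_j$. The delay of $q_2$ is then one of $T_3,\dots,T_j$, selected by $q_3,\dots,q_{j-1}$. Thus the motion of $z_1,\dots,z_j$ until $z_j$ returns to 0 is the same on every occasion, and it depends only on $T_3,\dots,T_j$.

Define $A_j$ and $B_j$ as the positive times that $z_j$ spends at 2 and at 3 in this motion, and then define $T_{j+1}$ by (13). This can be done successively for $j=4,\dots,k$. With these choices, the deadlines of the falling flips are exactly their provisional times. The preceding flip occurs one unit earlier, and all other deadlines are later, so no tie arises.

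*Rising flips.* For $j\ge3$, the armed neuron of a digit $z_j\in\{0,1\}$ is blocked exactly when $(C_j)$ fails. It suffices to show that its default delay has elapsed by the time that $(C_j)$ holds. For a neuron armed since $v^0$, this follows from the convention on $a$. Otherwise, for $j=3$, a whole long visit has passed, and this lasts at least $252>111$.

For $j\ge4$, the neuron was armed within the first 50 units of an earlier long visit. After that moment $q_3=\dots=q_j=0$, so this visit lasted at least $T_{j+1}$. The neuron has therefore waited for at least $T_{j+1}-50>\max\{A_j,B_j\}$.

*The neuron $s$.* It remains armed only while $p_1$ is constant, that is, for at most two consecutive values of $z_1$. A value at which $z_1$ is never blocked lasts at most 30 units. A value at which it is blocked outside the center lasts at most $T_{k+1}+27$ units. Two blocked values are never consecutive. Apart from the two occasions treated in Step 1, neuron $s$ is therefore armed for at most $T_{k+1}+57<H$ units and does not reach its deadline.

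The provisional schedule thus satisfies (T1) for the unmodified network.

**Step 4: conditions (T2) and (T3).** A neuron of a pair becomes unarmed exactly when its partner becomes armed. It stays unarmed until the partner flips, which takes a positive time. Neuron $s$ becomes armed only at a flip of $p_1$. Such a flip is separated by a positive time from the preceding flips of both $p_1$ and $s$. This proves (T2).

At $v^0$, the armed neurons are $q_2$, $p_1$ and $p_3,\dots,p_k$, and all except $q_2$ are blocked. By Step 1, the long visit that ends at $v^0$ lasts $3H$, and $v^0$ is reached within its first $H+10$ units. Hence

$$t_m-t_{m-1}\ge2H-10>H .$$

By (13), every neuron other than $q_2$ has default delay at most $H$. This proves (T3). □
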